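# Frequency Principle: Gradient Flow from Small Weights Fits the Lowest Frequency First

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Zhang, Luo, Xiao and Ma proved that, for a one-hidden-layer tanh network with input weights drawn from a ball of radius $\delta$, a lower frequency dominates the gradient with probability $1-C\exp(-c/\delta)$. Their theorems concern a single instant, at which nothing has yet been learned. We prove the Frequency Principle (F-Principle) for the training process itself, in the same model and with a probability bound of the same form. Gradient flow on all parameters fits the lowest frequency $k_1$ to any prescribed accuracy. Until it has done so, the output at each higher frequency $k$ is $O\big((\delta\sqrt{\log(1/\delta)})^{k/k_1-1}\big)$, and so is the ratio of the rates of change of the two losses. This holds at every width and for arbitrary target amplitudes, although the parameters travel far from their initial values. We show that the bound on the output is attained, determine the fitting time, and prove that the conclusion cannot be extended to all times.

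## 1 Introduction

The order in which a neural network learns the parts of its target is a basic question about training. Experiments suggest that low frequencies come first, an observation known as the F-Principle or spectral bias (Xu et al., 2020; Rahaman et al., 2019). We prove it in the following form for the model of Xu et al. (2020):

> *Started from small input weights, gradient flow fits the lowest frequency of the target while the output at all higher frequencies is still negligible.*

For example, let the target have two frequencies, $1$ and $2$, with the second a thousand times stronger than the first. If the initial input weights have size $\delta\to0$, then the relative error at frequency $1$ falls to one percent while the output at frequency $2$ is only $O(\delta\sqrt{\log(1/\delta)})$.

Xu et al. (2020) compare the gradients of two frequencies at a random point with small weights. This comparison does not determine the order of learning. The output at that point is exponentially small, so the weights must leave the small ball before anything is fitted. Training also drives the low-frequency gradient in the input weight of the fastest neuron close to zero, which is the kind of degeneracy that their random choice avoids. Later theories bound high-frequency tails along bounded trajectories, or obtain a learning order for linear or nearly linear dynamics (see Section 6).

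In this work, we follow the nonlinear flow. Our main contributions are as follows:

1. We extend the dominance of the lowest frequency from the initial instant to the whole period in which that frequency is fitted, and we prove that the fit takes place. The failure probability remains exponentially small, and infinitely many frequencies are allowed (Theorem 1).
2. We find the fitting time up to a constant factor, and the exact asymptotic size of each higher frequency at that time. We also show that the dominance in every single parameter holds for all but a vanishing fraction of this period (Theorem 2).
3. We show that a stopping time is necessary. For two incommensurable frequencies, the fitted low frequency is partly lost again with probability at least close to one half (Theorem 3).

## 2 Frequency Principle

**Network.** We consider
$$h(x)=\sum_{j=1}^m a_j\tanh(w_jx+b_j),\qquad x\in\mathbb R .$$
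With the convention $\hat h(k)=\int h(x)e^{-ikx}dx$, its Fourier transform at $k>0$ is
$$\hat h(k)=-i\pi\sum_{j=1}^m\frac{a_j}{|w_j|}\,\frac{\exp(ikb_j/w_j)}{\sinh(\pi k/(2w_j))}.\tag{1}$$

**Loss.** Let $0<k_1<k_2<\cdots$ be a finite or infinite sequence with $\sum_r e^{-sk_r}<\infty$ for all $s>0$. The target $f$ satisfies $\hat f(k_1)\ne0$ and $\sum_r|\hat f(k_r)|^2<\infty$. Put
$$L(k)=\tfrac12|\hat h(k)-\hat f(k)|^2,\qquad L=\sum_rL(k_r).$$
With two frequencies, this is the loss in Theorem 2 of Xu et al. (2020). With $k_r=r$, it is proportional to the mean squared error on the circle between the periodized network and target, with their means removed.

**Training.** All parameters $\theta=(a_j,w_j,b_j)_{j\le m}$ follow $\dot\theta=-\nabla L$. The initial $a_j$ and $b_j$ are arbitrary fixed nonzero numbers. The initial $W=(w_1,\dots,w_m)$ is uniform in the ball $B_\delta\subset\mathbb R^m$, so a probability is a fraction of the volume of $B_\delta$.

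Each term of (1) extends smoothly by zero to $w_j=0$. Since $L$ is smooth and nonnegative, the flow exists for all time. The hyperplanes $w_j=0$ are invariant, so a nonzero $w_j$ never vanishes.

**Fitting time.** For $\varepsilon\in(0,1)$, let $T_\varepsilon$ be the first time at which
$$\Delta_F(k_1)=\frac{|\hat h(k_1)-\hat f(k_1)|}{|\hat f(k_1)|}\le\varepsilon .$$
We also write
$$X=\frac1{\max_j|w_j(0)|},\qquad q=\frac{\sqrt{\log X}}{X},\qquad \nu_r=\frac{k_r}{k_1}-1 .$$
For small $\delta$ we have $X\ge1/\delta$ and $q\le\delta\sqrt{\log(1/\delta)}$.

Positive constants $c,C$ may depend on $m$, the initial $a_j$ and $b_j$, the frequencies, the target and $\varepsilon$. The symbol $\asymp$ means equality up to such constants, and $o(1)$ is uniform as $\delta\to0$.

## 3 F-Principle along the training trajectory

Xu et al. (2020) prove two statements at $t=0$, each with probability at least $1-C\exp(-c/\delta)$. The first is that $|\partial L(k_1)/\partial\theta_i|>|\partial L(k_2)/\partial\theta_i|$ for every parameter $\theta_i$. The second, its consequence for two frequencies, is that $dL(k_1)/dt\le\min\{0,dL(k_2)/dt\}$. Our main theorem is the following. All proofs are in the appendices.

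**Theorem 1.** *Fix $\varepsilon\in(0,1)$. There are $c,C>0$ such that, for sufficiently small $\delta$, the following holds with probability at least $1-C\exp(-c/\delta)$. The time $T_\varepsilon$ is finite, and for all $t\in[0,T_\varepsilon]$ and all $r\ge2$,*
$$\frac{dL(k_1)}{dt}<0,\qquad \left|\frac{dL(k_r)}{dt}\right|\le (Cq)^{\nu_r}\left|\frac{dL(k_1)}{dt}\right|,\qquad |\hat h(k_r)|\le (Cq)^{\nu_r}.$$

The mechanism is as follows. The lowest frequency locks the phase of each neuron. This holds the center $-b_j/w_j$ in place, at a distance of order at least $X$ from the origin. A neuron can therefore become steeper only by increasing its bias a great deal.

A balance relation between the layers then forces $a_j^2\asymp1+X^2|w_j|^3$ for the neurons that grow. The output weight becomes so large that $k_1$ is fitted while $|w_j|$ is still of order $1/\log X$. At that slope, (1) suppresses every higher frequency by a power of $X$.

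## 4 F-Principle at and after the fitting time

Theorem 1 allows several neurons to grow together. Typically only one does, and then more can be said. Let $J$ be the index with $|w_J(0)|=1/X$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and put $z_*=(1-\varepsilon)|\hat f(k_1)|$. For sufficiently small $\delta$, the following hold with probability at least $1-C\sqrt\delta$.*

*(i) $T_\varepsilon\asymp X^{-3}\exp(\pi k_1X/2)$.*

*(ii) For each fixed $r\ge2$, at time $T_\varepsilon$,*
$$|\hat h(k_r)|=(1+o(1))\,z_*\left(\sqrt{\frac38}\,\frac{z_*\,q}{\pi|b_J(0)|}\right)^{\nu_r}.$$

*(iii) On a subinterval of $[0,T_\varepsilon]$ of length at least $(1-Cq^2)T_\varepsilon$, every parameter $\theta_i$ satisfies*
$$\sum_{r\ge2}\left|\frac{\partial L(k_r)}{\partial\theta_i}\right|<e^{-c/\delta}\left|\frac{\partial L(k_1)}{\partial\theta_i}\right|.$$

By (ii), neither the power nor the logarithm in the output bound of Theorem 1 can be improved. The next theorem shows that its time interval cannot be replaced by $[0,\infty)$.

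**Theorem 3.** *Suppose that there are two frequencies, that $\hat f(k_2)\neq0$, and that $k_2/k_1$ is irrational. For every $p<1/2$ there is $\varepsilon_0>0$ with the following property. For every $\varepsilon<\varepsilon_0$ and all sufficiently small $\delta$, with probability at least $p$, the time $T_\varepsilon$ is finite and $\Delta_F(k_1)>\varepsilon_0$ at some later time.*

## 5 Discussions

The separation between frequencies changes its nature during training. At initialization it is exponential in $1/\delta$ and is governed by the difference $k_2-k_1$. At the fitting time it is a power of $\delta$ and is governed by the ratio $k_2/k_1$.

The gradients themselves need not remain separated. The remark at the end of Appendix B gives a case in which the two derivatives with respect to $w_J$ become asymptotically equal and opposite. For this reason, the last stage of the proof estimates the velocity of the trajectory rather than comparing gradients.

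Our results concern one hidden layer, scalar input, continuous time, and a Fourier-domain loss with an isolated lowest frequency. We do not prove that the higher frequencies are eventually fitted, or that they are fitted in order among themselves.

## 6 Related work

The model and formula (1) come from Xu (2018) and Xu et al. (2020), which are the closest earlier works. Rahaman et al. (2019) study the Fourier decay of ReLU networks. Luo et al. (2021) treat general deep networks at several stages of training. They bound the contribution of frequencies above a large cutoff, with constants that depend on an assumed bounded trajectory, so their bounds do not order two given frequencies. Zhang et al. (2025) give lower bounds on the time that shallow ReLU networks need for high frequencies.

Frequency-dependent convergence rates are known for wide networks in the kernel regime (Basri et al., 2019; Cao et al., 2021; Luo et al., 2022). Wang and Gu (2026) give sufficient conditions for a learning order in linear approximation classes. In our setting the width may be one, and the parameters move a distance of order $X/\log X$.

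Two ideas in the proof have precedents. Relation (3) below is an inhomogeneous analogue of the balance law of Du et al. (2018). Alignment of neurons followed by growth is familiar from other studies of small initialization (Maennel et al., 2018; Kunin et al., 2025), and we borrow the words "dormant" and "active" from the latter. In the quadratic networks of Kunin et al., Fourier features are ordered by their amplitude in the target. Here the first feature is selected by its frequency.

## References

- R. Basri, D. Jacobs, Y. Kasten, S. Kritchman (2019). The convergence rate of neural networks for learned functions of different frequencies. arXiv:1906.00425.
- Y. Cao, Z. Fang, Y. Wu, D.-X. Zhou, Q. Gu (2021). Towards understanding the spectral bias of deep learning. IJCAI. arXiv:1912.01198.
- S. Du, W. Hu, J. Lee (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS.
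- D. Kunin et al. (2025). Alternating gradient flows: a theory of feature learning in two-layer neural networks.
- T. Luo, Z. Ma, Z.-Q. J. Xu, Y. Zhang (2021). Theory of the frequency principle for general deep neural networks. CSIAM Trans. Appl. Math. 2, 484–507.
- T. Luo, Z. Ma, Z.-Q. J. Xu, Y. Zhang (2022). On the exact computation of linear frequency principle dynamics and its generalization. SIAM J. Math. Data Sci. 4, 1272–1292.
- H. Maennel, O. Bousquet, S. Gelly (2018). Gradient descent quantizes ReLU network features.
- N. Rahaman et al. (2019). On the spectral bias of neural networks. ICML. arXiv:1806.08734.
- Y. Wang, Y. Gu (2026). General frequency principle for linear approximation classes. arXiv:2610.41179.
- Z.-Q. J. Xu (2018). Understanding training and generalization in deep learning by Fourier analysis. arXiv:1808.04295.
- Z.-Q. J. Xu, Y. Zhang, T. Luo, Y. Xiao, Z. Ma (2020). Frequency principle: Fourier analysis sheds light on deep neural networks. Commun. Comput. Phys. 28. arXiv:1901.06523.
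- S. Zhang, H. Zhao, Y. Zhong, H. Zhou (2025). Why shallow networks struggle to approximate and learn high frequencies. Inf. Inference 14, iaaf022.

## Appendix A. Dynamics of one neuron

### A.1 Equations

Write
$$k=k_1,\quad \lambda_r=\frac{\pi k_r}2,\quad\lambda=\lambda_1,\quad \ell=\log X,\quad F_r=\hat f(k_r),\quad E_r=F_r-\hat h(k_r).$$
Since $L$ decreases, $\sum_r|E_r|^2\le C$ at all times.

Changing the signs of $a_j,w_j,b_j$ together preserves $h$ and commutes with the flow, so we assume $w_j>0$. Let $s_j$ be the sign of the initial bias after this change. From now on $b_j$ denotes $s_j$ times the bias, so that $b_j(0)>0$.

We omit the index $j$ when discussing one neuron, and a subscript $0$ on a neuron variable denotes its initial value. Set
$$y=\frac1w,\qquad u=\frac bw,\qquad \rho=\sqrt{w^2+b^2}=\frac{\sqrt{1+u^2}}{y}.$$
Thus $u_0\asymp y_0\ge X$. The neuron contributes to $\hat h(k_r)$ the term
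$$Z_r=\frac{-i\pi a y\,e^{isk_ru}}{\sinh(\lambda_ry)}.\qquad\text{With } z=|Z_1|,\quad |Z_r|\le z\,e^{-\nu_r\lambda y}.\tag{2}$$

Let $\kappa_r=\lambda_ry\coth(\lambda_ry)-1$ and $\kappa=\kappa_1$. Define real numbers $P_r,Q_r$ by $P_r+isQ_r=\overline{Z_r}E_r$, and put
$$P=\sum_rP_r,\qquad Q=\sum_rk_rQ_r,\qquad R=\sum_r\kappa_rP_r .$$
Varying this neuron gives $-dL=P\,da/a+R\,dw/w+Q\,du$, where $du=y\,db-uy\,dw$. Hence
$$a\dot a=P,\qquad \rho\dot\rho=R,\tag{3}$$
$$\dot b=yQ,\qquad \dot w=y(R-uQ),\qquad \dot u=y^2\big[(1+u^2)Q-uR\big].\tag{4}$$
In particular, as long as $a,b,y$ are within $1$ of their initial values,
$$|\dot a|+|\dot b|+|\dot y|\le Cy_0^5e^{-\lambda y_0}.\tag{5}$$

### A.2 A stopping time

Fix $B\ge100$ with $B\ge8\max_jb_j(0)$, and set
$$\gamma=\tfrac12\arctan\frac{\pi}{8B},\qquad\eta=\tfrac1{10}\sin\gamma,\qquad \alpha=\arg(E_1/F_1).$$
Let $Y\ge2/\lambda$ be a large constant, chosen below. Let $T_*$ be the supremum of the times $t\le T_\varepsilon$ such that on $[0,t]$
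$$|\alpha|\le\eta,\qquad\text{and}\qquad y_j\ge Y,\quad u_j\ge1,\quad a_j\ne0\quad\text{for all }j.\tag{6}$$
For small $\delta$ we have $T_*>0$. We work on $[0,T_*)$ until Section B.3, where we show that $T_*=T_\varepsilon$.

Put $g=z|E_1|$, so that $g\asymp z$. Define the phase
$$\phi=s\arg(F_1/Z_1)=\phi_*-ku,$$
where the constant $\phi_*$ depends only on $F_1$, $s$ and the sign of $a$. Then $P_1+iQ_1=ge^{i(\phi+s\alpha)}$. By (2),
$$P=g(\cos\phi+e_1),\qquad R=g\kappa(\cos\phi+e_2),\qquad Q=gk(\sin\phi+e_3),\tag{7}$$
with $|e_i|\le|\alpha|+Ce^{-\nu_2\lambda y}$. Choose $Y$ so that $|e_i|\le2\eta$.

Define $\Omega>0$ and $\beta\in(0,\pi/2)$ by $\Omega\cos\beta=k^2y^2(1+u^2)$ and $\Omega\sin\beta=ky^2u\kappa$. Then (4) becomes
$$\dot\phi=-g\Omega\big(\sin(\phi-\beta)+e_4\big),\qquad |e_4|\le|e_2|+|e_3|\le4\eta .\tag{8}$$
Since $\lambda y/2\le\kappa\le\lambda y$, we have
$$\frac{\pi}{8b}\le\tan\beta\le\frac{\pi}{2b},\qquad \Omega\ge k^2y^2u^2.\tag{9}$$

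### A.3 Phase locking and balance

Call a neuron *dormant* until $b$ first reaches $B$, and *growing* afterwards. Modulo $2\pi$, let $I_+=[\gamma,\pi-\gamma]$ and $I_-=I_+-\pi$. We call the two remaining arcs the *gaps*.

**Lemma 1.** *The following hold on $[0,T_*)$.*

*(a) A dormant neuron passes through at most three stages, in this order:*

- *$\phi\in I_-$ and $-\dot b\asymp gy$;*
- *$\phi$ moves through a gap with $|\dot\phi|\asymp g\Omega$, while $b$ changes by a factor $1+o(1)$;*
- *$\phi\in I_+$ and $\dot b\asymp gy$.*

*Throughout, $a^2=a_0^2+o(1)$, $y\ge cX$ and $z\le e^{-cX}$.*

*(b) A growing neuron has $|\phi|\le\pi/4$ modulo $2\pi$, $P\asymp z$, $R\asymp yz$, and $z(t')\ge cz(t)$ for $t'\ge t$. The time from the start of its growth to $T_*$ is at most $Cu_0^2e^{\lambda u_0/B}$.*

*(c) Every neuron satisfies*
$$|u-u_0|\le C,\qquad a^2\asymp1+\frac{u_0^2}{y^3},\qquad z\le C,\qquad e^{-\lambda y}\le Cq .$$

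*Proof.* (a) While $b\le B$, (9) gives $2\gamma\le\beta<\pi/2$. By (8), $\dot\phi\asymp g\Omega$ on $[-\gamma,\gamma]$ and $-\dot\phi\asymp g\Omega$ on $[\pi-\gamma,\pi+\gamma]$. Both gaps can therefore be crossed only from $I_-$ towards $I_+$. This gives the order of the stages, and also $|u-u_0|\le C$. In particular $y=u/b\ge cu_0\ge cX$.

On $I_\pm$, (4) and (7) give $\pm\dot b\asymp gy$. Hence $|d(a^2)/db|\le C/y\le C/X$ there. In a gap, (9) gives $|d\log b/d\phi|\le Cu^{-3}$ and $|d(a^2)/d\phi|\le C/\Omega$. Integrating over the three stages yields $a^2=a_0^2+o(1)$. Finally $z\asymp|a|ye^{-\lambda y}\le e^{-cX}$.

(b) The bias can cross $[B/2,B]$ only in the third stage. During this crossing $\beta\le\pi/100$, and
$$d\phi/db\le-c\Omega/y\le-cX^2\qquad\text{whenever }\phi\in[\pi/4,\pi-\gamma].$$
Thus $\phi\in[\gamma,\pi/4]$ when $b$ reaches $B$.

As long as $b\ge B/2$, the arc $[-\pi/4,\pi/4]$ is invariant by (8). On that arc $P\asymp z$ and $R\asymp yz$, so $|a|$ and $\rho$ increase. Since $u\ge1$, we get $b\ge\rho/\sqrt2>B/2$. The neuron therefore remains on the arc, and $|u-u_0|\le C$ persists.

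It follows that $y=u_0/\rho+O(1)$. So $y$ can increase by at most a constant, and $z\asymp|a|ye^{-\lambda y}$ gives $z(t')\ge cz(t)$. Moreover $d(\rho^2)/dt\ge ce^{-\lambda u_0/B}$, while $\rho\le Cu_0$ by (6). This bounds the duration.

(c) The bound on $u$ has been proved. The estimate for $a^2$ holds for dormant neurons by (a). For growing neurons, (3) gives
$$\frac{d(a^2)}{d\rho}=\frac{2\rho P}{R}\asymp\frac{\rho^2}{u_0}.\tag{10}$$
Hence $a^2\asymp1+\rho^3/u_0\asymp1+u_0^2/y^3$.

The terms $Z_1$ of all growing neurons lie within angle $\pi/4$ of $F_1$. Their sum is bounded, because $E_1$ is bounded and the dormant terms are small. Hence $z\le C$ for every neuron. Together with the estimate for $a^2$, this gives $Xy^{-1/2}e^{-\lambda y}\le C$. If $\lambda y\le2\ell$, then $e^{-\lambda y}\le Cq$ follows. Otherwise it is immediate. ∎

## Appendix B. Proof of theorems

### B.1 The exceptional set

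Let $t_1$ be the first time at which some neuron starts growing, or $T_*$ if none does. Before $t_1$, Lemma 1(a) shows that all errors $e_i$ are $O(e^{-cX})$.

Call $W$ *exceptional* if the bias of neuron $J$ falls to half its initial value during its first stage and before $t_1$.

**Lemma 2.** *The exceptional set has probability at most $Ce^{-c/\delta}$. Outside it, $T_*\le e^{CX}$, every growing neuron has $u\asymp X$, and every neuron has $u\le C(X+y)$.*

*Proof.* Fix the index $J$ and the original sign of $w_J$. This fixes $b_0$ and $\phi_*$. On an exceptional trajectory, use $b\in[b_0/2,b_0]$ as the independent variable. By (4) and (7),
$$\frac{du}{db}=G(u,b)+O(e^{-cX}),\qquad G=\frac ub\left[1+u^2-\frac{u\kappa}{k}\cot(\phi_*-ku)\right],$$
where $\kappa$ is evaluated at $y=u/b$. The variable $u\asymp X$ stays in one component of the set $\{u:\phi_*-ku\in I_-\}$. On this component,
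$$\partial_uG=-\frac{u^2\kappa}{b\sin^2\phi}+O(X^2)\le-cX^3 .$$

Compare two exceptional trajectories in the same component, integrating from $b_0/2$ up to $b_0$. Whatever the other weights are, their values of $u$ at $b=b_0$ differ by at most $Ce^{-cX^3}+Ce^{-cX}$. Since $u_0=b_0X$, the exceptional values of $X$ in any interval $[n,n+1]$ have measure at most $Ce^{-cn}$.

The marginal density of each initial weight is at most $C/\delta$, and $|dw_J|\le|dX|$. Summing over $n\ge1/\delta-1$, the indices and the signs proves the first claim.

If $W$ is not exceptional, neuron $J$ has $b\ge b_0/4$ before $t_1$. Hence $y\le CX$ and $g\ge e^{-CX}$. In each of its three stages, a bounded quantity ($b$ or the change in $\phi$) moves monotonically with speed at least $cg$. Therefore $t_1\le e^{CX}$.

By (5), a neuron that starts growing at $t_1$ has $y_0\le CX$. Lemma 1(b) then gives $T_*\le e^{CX}$. By (5) again, neurons with $y_0\ge C'X$, for a large constant $C'$, stay dormant with $|y-y_0|\le1$. All other neurons have $u\asymp X$. ∎

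From now on $W$ is not exceptional.

### B.2 The speed of the phases

Let $\vartheta=(a,w,b)$ be the parameters of one neuron, and put $N=X+y$. Lemmas 1 and 2 give $u\le CN$ and $c\le|a|\le CN$. Also $|P|+|Q|\ge cz$ by (7). From (2)–(4) we obtain
$$|\nabla_\vartheta Z_r|\le Ck_rN^2|Z_r|,\qquad cz/N\le|\dot\vartheta|\le CN^2z,\qquad|\dot u|\le CN^4z .$$
In particular $|\dot Z_r|\le Ck_rN^3e^{-\nu_r\lambda y}|\dot\vartheta|^2$. We can therefore fix $A_1$ so large that
$$|\dot Z_r|\le Ck_rX^{-\nu_r}|\dot\vartheta|^2\qquad\text{if }y\ge A_1\ell,\ r\ge2.\tag{11}$$
Put $A=\lambda A_1$. Since $z\le CN^2e^{-\lambda y}$, we can fix $A_2>A_1$ so that
$$z+|\dot u|+\sum_r|\dot Z_r|\le X^{-A-2}\qquad\text{if }y\ge A_2\ell.\tag{12}$$

Call a neuron *active* if $y<A_2\ell$. An active neuron is growing, and it satisfies
$$u\asymp X,\qquad y\asymp\ell,\qquad\rho\asymp X/\ell,\qquad|a|\asymp X\ell^{-3/2}.\tag{13}$$
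Define the continuous nondecreasing functions
$$M(t)=\max\Big\{X^{-A},\ \max_{j,\ t'\le t}z_j(t')\Big\},\qquad v(t)=M(t)\,\ell^4X^{-2}.$$

**Lemma 3.** *On $[0,T_*)$, every neuron has $|\dot u|\le Cv$. Every active neuron has $|\dot Z_r|\le Ck_r|Z_r|v$ for all $r$.*

*Proof.* **Step 1: an equation for $\ddot u$.** Use $(a,\rho,u)$ as coordinates for an active neuron. Write $\partial=\partial/\partial u$ and $D=\dot a\,\partial_a+\dot\rho\,\partial_\rho$. Regard $\mathbf Z=(Z_r)_r$ and $\mathbf E=(E_r)_r$ as square-summable sequences, with inner product $\langle\mathbf E,\mathbf Z\rangle=\operatorname{Re}\sum_r\overline{E_r}Z_r$. By (2) and (13),
$$\partial Z_r=\Big(isk_r-\frac{u\kappa_r}{1+u^2}\Big)Z_r,\qquad\partial^2Z_r=-k_r^2\big(1+O(\ell/X)\big)Z_r .$$
Hence $\|\partial\mathbf Z\|\le Cz$, and
$$d:=-\langle\mathbf E,\partial^2\mathbf Z\rangle=k^2P_1+o(z)\asymp z .$$
By (3) and (13), $|\dot a/a|+\ell|\dot\rho/\rho|\le Cv$. Consequently
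$$|DZ_r|\le Ck_r|Z_r|v,\qquad|D\partial Z_r|\le Ck_r^2|Z_r|v.\tag{14}$$

Equation (4) reads
$$\dot u=\Lambda\langle\mathbf E,\partial\mathbf Z\rangle,\qquad \Lambda=(1+u^2)^2/\rho^2\asymp X^2\ell^2 .$$
If $|\dot u|\le Xv$, then $|\dot\Lambda/\Lambda|\le Cv$. Differentiate the equation for $\dot u$, using (14) for the active neurons and (12) for the others. This gives
$$\ddot u_j=-\Lambda_j\big[d_j\dot u_j+\langle\partial\mathbf Z_j,\mathbf U\rangle+O(z_jv)\big],\qquad\mathbf U=\sum_{i\text{ active}}\dot u_i\,\partial\mathbf Z_i.\tag{15}$$

**Step 2: a barrier.** Let $\zeta\in(0,1)$ be a small constant and $K=\zeta^{-m-1}$. In the rest of this proof, $c$ and $C$ do not depend on $\zeta$, and $\delta$ is small in terms of $\zeta$.

Suppose that $t$ is the first time at which $|\dot u_j|=Kv$ for some $j$. By (12), this neuron is active, so $t>1$ by (5). On $[t-1,t]$, every $z_i$ changes by at most $CKv(t)=o(1)$.

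Among the $m+1$ intervals $[\zeta^{p+1},\zeta^p)$, $0\le p\le m$, choose one that contains no $z_i(t)$. Let $\mathcal B=\{i:z_i(t)\ge\zeta^p\}$. Throughout $[t-1,t]$, the neurons in $\mathcal B$ are active with $d_i\ge c\zeta^p$, and all others have $z_i\le2\zeta^{p+1}$.

Put $\xi=(\dot u_i)_{i\in\mathcal B}$ and $\mathcal F=\sum_{i\in\mathcal B}\dot u_i^2/\Lambda_i$. In $\dot{\mathcal F}/2$, the coupling within $\mathcal B$ contributes
$$-\Big\|\sum_{i\in\mathcal B}\dot u_i\,\partial\mathbf Z_i\Big\|^2\le0 .$$
The derivatives of the $\Lambda_i$ contribute $O(v|\xi|)$, since $|\dot u_i|/\Lambda_i\le C$. Thus (15) and $\zeta^{p+1}K\ge1$ give
$$\dot{\mathcal F}\le-c\zeta^p|\xi|^2+C\zeta^{p+1}Kv(t)|\xi|\le-\tfrac c2\zeta^p|\xi|^2+C\zeta^{p+2}K^2v(t)^2 .$$
Since $|\xi|^2\asymp X^2\ell^2\mathcal F$, Gronwall's inequality on $[t-1,t]$ yields
$$|\xi(t)|^2\le C\big(\zeta^2+e^{-c\zeta^pX^2}\big)K^2v(t)^2\le C\zeta^2K^2v(t)^2 .$$
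Adding the active neurons outside $\mathcal B$, we get $\|\mathbf U(t)\|\le C\zeta Kv(t)$. This also holds when $\mathcal B$ is empty.

Now (15) gives, at time $t$,
$$\frac{d}{dt}|\dot u_j|\le-\Lambda_jz_jv\,(cK-C\zeta K-C),$$
which is negative if $\zeta$ is small enough. Since $v$ is nondecreasing, this contradicts the choice of $t$. Hence $|\dot u_j|<Kv$ throughout. The second assertion follows from (14). ∎

### B.3 Proof of Theorem 1

We first show that $T_*=T_\varepsilon$. For an active neuron, (4) and Lemma 3 give
$$Q=\frac{\dot u}{\Lambda}+\frac{uR}{1+u^2}=o(1).$$
By (2), $Q_1=o(1)$ as well. The same holds for inactive neurons by (12). Summing $sQ_1=\operatorname{Im}(\overline{Z_1}E_1)$ over the neurons gives
$$|F_1||E_1|\sin\alpha=\operatorname{Im}\big(\overline{(F_1-E_1)}\,E_1\big)=o(1).$$
Hence $\alpha=o(1)$.

By Lemma 1(c), the other conditions in (6) also hold with room to spare: $y\ge c\ell$, $u\ge cX$ and $|a|\ge c$. The time $T_*$ is finite by Lemma 2. By continuity, it must equal $T_\varepsilon$.

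Next, (2) and Lemma 1(c) give $|\hat h(k_r)|\le C(Cq)^{\nu_r}$.

For the rates, note that $-\dot L=|\dot\theta|^2>0$. We claim that every neuron satisfies
$$|\dot Z_r|\le Ck_r(Cq)^{\nu_r}|\dot\theta|^2\qquad(r\ge2).\tag{16}$$
If $y\ge A_1\ell$, this follows from (11).

If $y<A_1\ell$, then $z\ge X^{-A}$ by (13). Lemma 1(a,b) then gives $\max_iz_i\asymp M$, and the neuron attaining this maximum is active by (12). Using the radial velocity of that neuron,
$$|\dot\theta|^2\ge R^2/\rho^2\ge cM^2\ell^4X^{-2}=cMv .$$
Lemma 3 gives $|\dot Z_r|\le Ck_r(Cq)^{\nu_r}Mv$, and (16) follows.

Since $|E_r|\le C$, we conclude that $|dL(k_r)/dt|\le Ck_r(Cq)^{\nu_r}|\dot\theta|^2$. The sum of these bounds over $r\ge2$ is $o(|\dot\theta|^2)$. Hence $-dL(k_1)/dt\ge|\dot\theta|^2/2>0$.

Finally, $\nu_r\ge\nu_2>0$, so the factors $C$ and $Ck_r$ can be absorbed into $(Cq)^{\nu_r}$ by enlarging $C$. ∎

### B.4 Proof of Theorem 2

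Put $\beta_j^0=\arctan(\pi/(2b_j(0)))$, so that $\beta_j(0)=\beta^0_j+O(\delta)$. Let $\mathcal G$ be the event that $W$ is not exceptional and that, at $t=0$,

- $y_j\ge X+\sqrt X$ for all $j\ne J$;
- $|\cos\phi_j|$, $|\sin\phi_j|$ and $|\sin(\phi_j-\beta_j^0)|$ are at least $\sqrt\delta$ for all $j$.

The first condition fails only if some ratio $|w_j/w_J|$, $j\neq J$, lies in $[1-\sqrt\delta,1]$. The second removes a set of length $O(\sqrt\delta)$ from each unit interval of $y_j$. Thus $\mathcal G$ has probability at least $1-C\sqrt\delta$. We work on $\mathcal G$.

By (5), up to time $e^{\lambda X}$ the quantities $a,b,y,u$ of each neuron $j\ne J$ change by at most $e^{-c\sqrt X}$. These neurons contribute $O(e^{-cX})$ to the output.

**(i)** For neuron $J$, let $n$ be the integer nearest to $(\phi(0)-\beta^0)/(2\pi)$, and put $\chi=\phi-\beta-2\pi n$. Then $|\chi(0)|\le\pi-cX^{-1/2}$.

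Before $t_1$ we have $b\asymp1$, $\Omega\asymp X^4$ and $|\dot\beta|\le C(|\dot u|/X+|\dot b|)$. So (8) gives
$$\dot\chi=-g\Omega\big[(1+O(X^{-1}))\sin\chi+O(X^{-3})\big].$$
Hence $|\chi|\le CX^{-3}$ from some time $t_0$ until $t_1$, where $\int_0^{t_0}g\Omega\,dt\le C\ell$.

On $[0,t_0]$, the bias changes by $O(\ell X^{-3})$. Thus $y=X+O(1)$ and $g\asymp Xe^{-\lambda X}$ there, which gives
$$t_0\le C\ell X^{-5}e^{\lambda X}.$$
After $t_0$ we have $\dot b\asymp X^2e^{-\lambda u_0/b}$. The bias therefore reaches $B$ after a further time comparable to
$$X^{-2}\int_{b(t_0)}^Be^{\lambda u_0/b}\,db\asymp X^{-3}e^{\lambda X}.$$
No other neuron has started growing by then, so $t_1\asymp X^{-3}e^{\lambda X}$. By Lemma 1(b), $T_\varepsilon-t_1\le CX^2e^{\lambda X/8}$. This proves (i), and also $t_1-t_0\ge(1-Cq^2)T_\varepsilon$.

**(ii)** Since $\alpha=o(1)$, neuron $J$ satisfies, at time $T_\varepsilon$,
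$$z=z_*+o(1),\qquad\phi=2\pi n+o(1).\tag{17}$$
During growth, $R/P=(1+o(1))\lambda y=(1+o(1))\lambda u_0/\rho$. Integrating the identity in (10), we obtain at $T_\varepsilon$
$$a^2=(1+o(1))\frac{2u_0^2}{3\lambda y^3},\qquad z=(1+o(1))\,2\pi u_0\sqrt{\frac{2}{3\lambda y}}\;e^{-\lambda y}.$$
As $u_0=b_0X$, it follows that $\lambda y=(1+o(1))\ell$ and
$$e^{-\lambda y}=(1+o(1))\sqrt{\frac38}\,\frac{z_*q}{\pi b_0}.$$
Now (ii) follows from $|Z_r|=(1+o(1))ze^{-\nu_r\lambda y}$.

**(iii)** Let $t\in[t_0,t_1]$. For $j\ne J$, the derivatives of $L(k_1)$ in $a,b,w$ have absolute values comparable to
$$z|\cos\phi+O(\delta)|,\qquad yz|\sin\phi+O(\delta)|,\qquad y^2z|\sin(\phi-\beta^0)+O(\delta)|.$$
Each is at least $c\sqrt\delta\,z$ by the definition of $\mathcal G$.

For neuron $J$, the angle $\beta$ is bounded away from $0$ and $\pi/2$, and $\chi=O(X^{-3})$. Hence $P_1\asymp Q_1\asymp z$ and $|\dot u|\le CzX$. Therefore
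$$\dot w=w\left(\frac{R}{\rho^2}-\frac{u\dot u}{1+u^2}\right)\asymp z .\tag{18}$$

For every neuron, the higher frequencies contribute at most $Cy^2e^{-\nu_2\lambda y}z$ in total to each derivative, and $y\ge c/\delta$. So all three derivatives of $L(k_1)$ for neuron $J$ are at least $cz$ in absolute value, and (iii) follows. ∎

### B.5 Proof of Theorem 3

**Step 1: the phase at the second frequency.** We work on $\mathcal G$ and consider neuron $J$. Let $\psi=s\arg(F_2/Z_2)$. At the locked position $\phi=2\pi n$, this angle equals
$$\psi_n=\text{const}+2\pi nk_2/k_1 .$$

Given the index $J$ and the original sign of $w_J$, the variable $\delta X$ has a density that does not depend on $\delta$. The integer $n$ is obtained by rounding a fixed nonconstant affine function of $X$. By continuity of translation in $L^1$, the total variation distance between the laws of $n$ and $n+1$ tends to zero.

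Since $k_2/k_1$ is irrational, it follows that $\mathbb E\,e^{il\psi_n}\to0$ for each integer $l\ne0$. Thus $\psi_n$ is asymptotically uniform modulo $2\pi$. Fix $\tau>0$ with $\frac12-\frac{4\tau}{\pi}>\max\{p,0\}$. For small $\delta$, with probability at least $p$, the event $\mathcal G$ holds and
$$2\tau\le|\psi_n|\le\pi/2-2\tau\pmod{2\pi}.\tag{19}$$

Put $T=T_\varepsilon$ and $A'=6+4\nu_2$. Suppose, for a contradiction, that $\Delta_F(k_1)\le\varepsilon_0$ on $[T,T+X^{A'}]$. This interval ends before $e^{\lambda X}$, so the other neurons contribute $O(e^{-cX})$ on it. If $\varepsilon_0$ is small in terms of $\tau$ and $k_2/k_1$, then (17) and continuity give, throughout the interval,
$$|F_1|/3\le z\le2|F_1|,\qquad u\asymp X,\qquad\tau\le|\psi|\le\pi/2-\tau .$$

**Step 2: the second frequency cannot fade.** Let $q_2=|Z_2(T)|\asymp q^{\nu_2}$ and
$$\Gamma=L-\tfrac12|F_2|^2=\tfrac12|E_1|^2-|F_2||Z_2|\cos\psi+\tfrac12|Z_2|^2+O(e^{-cX}).$$
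Let $T'$ be the first time in the interval at which $|E_1|\le q_2^{2/3}$ or $|a-a(T)|\ge|a(T)|/2$. If there is no such time, let $T'$ be the endpoint.

On $[T,T']$ we have $y=y(T)+O(1)$ and $|Z_2|\asymp q_2$. Hence
$$-Cq_2\le\Gamma-\tfrac12|E_1|^2\le-cq_2 .$$
Also $|R|/\kappa+|Q|/k\ge z|E_1|-Cq_2\ge c|E_1|$. By (3) and (4),
$$|\dot\theta|\ge c\ell^2X^{-1}|E_1| .$$
Since $\dot\Gamma=-|\dot\theta|^2$, we get $T'-T\le CX^2q_2^{-4/3}\le X^{A'}/2$. The length of the path on $[T,T']$ is at most
$$\frac{CX}{\ell^2}\int_{-Cq_2}^{C}\frac{d\Gamma}{\max\{\Gamma_+^{1/2},\,q_2^{2/3}\}}\le\frac{CX}{\ell^2}.$$
By (13), this is $o(|a(T)|)$. Therefore $|E_1(T')|\le q_2^{2/3}$ and $\Gamma(T')\le-cq_2$.

As $\Gamma$ decreases, $|Z_2|\ge cq_2$ on the rest of the interval. By (2), this implies $y\le y(T)+C$ and $|a|\le CX$ there.

**Step 3: a time of small gradient.** Since $\int|\dot\theta|^2dt\le C$, there is a time in $[T',T+X^{A'}]$ at which $|\dot\theta|\le CX^{-A'/2}$. By the Cauchy–Schwarz inequality, $\rho\le CX^{A'/2}$ at that time, and so $w\le CX^{A'/2-1}$. Equations (3) and (4) give
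$$|P|\le CX^{1-A'/2},\qquad|Q|\le C/X .$$

Fix $0<c_1\le\frac12|F_2|\sin\tau$ so small that $|Z_2|\le c_1$ and $z\ge|F_1|/3$ force $y\ge1$. This constant does not depend on $\varepsilon$ or $\varepsilon_0$.

Suppose first that $|Z_2|\le c_1$. Then $\rho\le CX$, so $|R|\le CX^{1-A'/2}$. Moreover $P_2\ge c|Z_2|\ge cX^{-\nu_2}$ and $\kappa_2-\kappa_1\ge c$. These bounds contradict
$$(\kappa_2-\kappa_1)P_2=R-\kappa_1P=O(\ell X^{-2-2\nu_2}).$$

Suppose instead that $|Z_2|>c_1$. Since $P_1+P_2=o(1)$ and $k_1Q_1+k_2Q_2=o(1)$, we have
$$c_1|E_2|\le|Z_2||E_2|\le z|E_1|+o(1)\le2\varepsilon_0|F_1|^2+o(1).$$
But the bound on $\psi$ gives $|E_2|\ge|F_2|\sin\tau-o(1)$. This is a contradiction once $2\varepsilon_0|F_1|^2<c_1|F_2|\sin\tau$. ∎

**Remark.** Suppose that $\mathcal G$ and (19) hold and that $k_2<4k_1$. At time $T_\varepsilon$, the identity in (18) and Lemma 3 give $|\partial L/\partial w_J|\le C\ell^2X^{-2}$. On the other hand,
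$$\left|\frac{\partial L(k_2)}{\partial w_J}\right|=y\,|\kappa_2P_2-uk_2Q_2|\asymp X\ell\,q^{\nu_2},$$
which is much larger because $\nu_2<3$. Hence the ratio of $\partial L(k_1)/\partial w_J$ to $\partial L(k_2)/\partial w_J$ tends to $-1$. The exponential dominance in Theorem 2(iii) therefore cannot hold on all of $[0,T_\varepsilon]$.
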